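# Sharp generic Hölder regularity for split equality problems with finite-dimensional or polynomially approximable convex constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known polynomial rates of the split self-adaptive algorithm for the multiple-sets split equality problem assume bounded Hölder regularity. We determine how often this property holds, without assuming that the sets are smooth or semi-algebraic.

In finite dimensions, let arbitrary closed convex sets be placed by affine maps, and let $N$ count the parameters of these maps, the operators and the right-hand side. For $0<a\le 1/2$, the algorithm has rate $O(k^{-a})$ on every consistent problem outside a set of $(N-2+2a)$-dimensional Hausdorff measure zero. This dimension is attained.

In Hilbert spaces, consider one pair of compact convex sets with Kolmogorov widths $O(n^{-s})$ and finitely many equations. For prevalent data, the rate $O(k^{-a})$ holds along a whole line of right-hand sides, up to and including the boundary of feasibility, whenever $a\le1/2$ and $a<s/2$. This range cannot be enlarged.

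All rates are uniform on bounded sets of initial points. For one pair of sets and an operator with closed range, we also show that such a rate implies Hölder regularity.

**Keywords:** Bounded Hölder regularity; Multiple-sets split equality problem; Convergence rate; Hausdorff dimension; Prevalence; Kolmogorov width

## 1 Introduction

Let $H_1,H_2,H_3$ be real Hilbert spaces, and let $A:H_1\to H_3$ and $B:H_2\to H_3$ be bounded linear operators. Given closed convex sets $C\subseteq H_1$ and $Q\subseteq H_2$, the split equality problem (SEP) of Moudafi [1] asks for $x\in C$ and $y\in Q$ with $Ax=By$. In the multiple-sets problem (MSSEP), $C=\bigcap_{i=1}^tC_i$ and $Q=\bigcap_{i=1}^tQ_i$ are intersections of closed convex sets.

Put $H=H_1\times H_2$, $S_i=C_i\times Q_i$, $S=C\times Q$ and $G=[A,-B]$. We study the problem

$$\text{find } w\in S=\bigcap_{i=1}^tS_i\quad\text{such that}\quad Gw=b.\tag{1.1}$$

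Translating all the sets by one vector reduces a consistent problem to the usual case $b=0$. Thus $b$ records the position of the sets relative to $\ker G$.

Tian, Shi and Chen [2] introduced an algorithm that needs no operator norms. Its product-space form is

$$w_{k+1}=w_k+\sigma_k\sum_{i=1}^t\alpha_i(P_{S_i}w_k-w_k)-\tau_kG^*(Gw_k-b),\tag{1.2}$$

with the self-adaptive step sizes recalled in Algorithm 2.9. Sun, Feng and Shi [3] found its rate under two hypotheses: $\{S_i\}$ is boundedly Hölder regular with exponent $p$, and the pair formed by $S$ and the equation is boundedly Hölder regular with exponent $q$. The rate is linear if $pq=1$, and is $O(k^{-pq/(2-2pq)})$ otherwise.

This leaves the question of which problems satisfy the hypotheses. If $H_3$ is finite-dimensional and $b$ is interior to $G(S)$, then $q=1$ by Robinson's theorem [4]; see [5, 6] for linear regularity and stability of split problems. Exponents $q<1$ are therefore needed only for *critical* problems, where $b$ lies on the boundary of $G(S)$. Such problems arise when a requirement is tightened as far as feasibility allows.

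For critical problems, the sufficient condition in [3] is itself a Hölder regularity assumption. The general explicit results concern sets defined by convex polynomials, and their exponents decay exponentially with the dimension [7, 8]. Exact rates are known for special semi-algebraic configurations [9]. For general convex sets there may be no exponent at all.

Our purpose is to measure the set of problems on which each exponent fails. We prove three things.

1. **Finite dimensions.** For arbitrary closed convex sets and $0<a\le1/2$, the consistent problems without the rate $O(k^{-a})$ have codimension at least $2-2a$ in the space of data (Theorem 3.1 and Corollary 3.4). Almost every *critical* problem, in the sense of hypersurface measure, has exponent $1/2$ and rate $O(k^{-1/2})$. This holds in every dimension and, when the sets are placed by variable affine maps, for any number of sets.
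2. **Hilbert spaces.** Let $S$ be compact with Kolmogorov widths $O(n^{-s})$, and let $H_3$ be finite-dimensional. Then typical critical problems have every exponent $q$ with $q\le1/2$ and $q<s/(1+s)$ (Theorem 3.2). So the exponent $1/2$ is guaranteed when $s>1$.
3. **Necessity.** For $t=1$ and $G$ with closed range, the rate of [3], taken uniformly on bounded sets, is equivalent to Hölder regularity (Theorem 3.3).

The bounds in the first two statements are best possible.

Several earlier results are close to ours. Alexandrov's theorem implies that almost every linear functional has quadratic growth on a compact convex subset of $\mathbb R^n$; see [10], which develops the semi-algebraic theory. By slicing, this already gives the endpoint $a=1/2$ for fixed compact sets. For a single equation, our dimension law corresponds to the multifractal spectrum of convex functions found by Buczolich and Seuret [11]. That a typical supporting flat touches a convex body at only one point goes back to Ewald, Larman, Rogers and Zalgaller; see [12, Sect. 2.3].

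With several equations, the normal to $S$ at a typical critical problem need not be a typical direction, and dimension bounds on slices do not bound the dimension of their union. We overcome this by a volume estimate in Minty's parametrization, a tool used systematically in [13].

Alexandrov's theorem fails in Hilbert space [14]. There we combine the argument of Jensen's lemma [15, Lemma A.3] with block perturbations in the manner of Hunt and Kaloshin [16]. Theorem 3.2(ii) is a simple variant of their embedding theorem. Necessity of error bounds for linear convergence is studied in [17].

Section 2 contains the definitions and lemmas. Section 3 proves the regularity theorems and derives the rates. Section 4 gives the examples that establish sharpness.

## 2 Preliminaries

We write $P_X$ and $d_X$ for the projection onto and the distance to a closed convex set $X$. The closed unit ball is $\mathbb B$, the $\sigma$-dimensional Hausdorff measure is $\mathcal H^\sigma$, and the solution set of the problem under discussion is $\Gamma$. Whenever $a>0$ and $\gamma\in(0,1)$ occur together, they are related by

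$$\gamma=\frac{2a}{1+2a},\qquad\text{that is,}\qquad\frac1\gamma=1+\frac1{2a}.\tag{2.1}$$

**Definition 2.1.** Put $r(w)=\max\{d_{S_1}(w),\dots,d_{S_t}(w),\|Gw-b\|\}$. A consistent problem (1.1) is *$\gamma$-regular* if on each bounded set there is a constant $\beta$ such that $d_\Gamma(w)\le\beta r(w)^\gamma$.

The *merged problem* is (1.1) with the single set $S$ in place of $S_1,\dots,S_t$. Its $\gamma$-regularity is the property in [3, Definition 2.3] with uniform exponent $\gamma$. If in addition $\{S_i\}$ is boundedly Hölder regular with uniform exponent $p$, then (1.1) is $p\gamma$-regular.

We shall also use general convex systems

$$w\in X,\qquad Lw-b\in K.\tag{2.2}$$

Here $X\subseteq H$ and $K\subseteq\mathbb R^d$ are nonempty, closed and convex, and $L$ is bounded and linear.

**Definition 2.2.** A consistent system (2.2) is *$\gamma$-regular* if on each bounded subset of $X$ we have $d_\Gamma(w)\le\beta\,d_K(Lw-b)^\gamma$ for some $\beta$. It is *critical* if $b\notin\operatorname{int}(LX-K)$. By separation, it is critical exactly when it has a *multiplier*, meaning a vector $\eta\ne0$ with

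$$\langle\eta,Lw-b-\kappa\rangle\le0\quad\text{for all }w\in X,\ \kappa\in K.$$

For $X=S$, $L=G$ and $K=\{0\}$, this notion of regularity agrees with that of the merged problem. Indeed, an error bound on $S$ extends to points outside $S$ because

$$d_\Gamma(w)\le d_S(w)+d_\Gamma(P_Sw),\qquad\|GP_Sw-b\|\le\|Gw-b\|+\|G\|d_S(w).\tag{2.3}$$

**Lemma 2.3** ([4]). *If $b+\varepsilon\mathbb B\subseteq L(X\cap R\mathbb B)-K$, then*

$$d_\Gamma(w)\le\varepsilon^{-1}(\|w\|+R)\,d_K(Lw-b)\quad\text{for all }w\in X.$$

*In particular, a consistent system that is not critical is $\gamma$-regular for every $\gamma\le1$.*

*Proof.* Let $e=Lw-b-P_K(Lw-b)$ and suppose that $\delta=\|e\|>0$. Choose $w'\in X\cap R\mathbb B$ with $Lw'-b+\varepsilon e/\delta\in K$. Then $(\varepsilon w+\delta w')/(\varepsilon+\delta)\in\Gamma$, which gives the bound. If the system is not critical, $LX-K$ contains a simplex with $b$ in its interior, and preimages of the vertices provide $R$. ∎

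**Lemma 2.4** ([18, Theorem 6.9], [19, 2.10.25 and 2.10.45], [20, Theorem 10.3]). *Let $\sigma>0$.*

(i) *If $\nu$ is a locally finite Borel measure on a Euclidean space, then $\nu(p+\varepsilon\mathbb B)=O(\varepsilon^\sigma)$ as $\varepsilon\to0$ for $\mathcal H^\sigma$-almost every $p$.*

(ii) *If $O\subseteq\mathbb R^k$ is open and nonempty, then $\mathcal H^{\sigma+k}(E\times O)=0$ if and only if $\mathcal H^\sigma(E)=0$.*

(iii) *For $\sigma<1$, the irrational $\vartheta\in(0,1)$ satisfying $|\vartheta-i/j|<j^{-2/\sigma}$ for infinitely many fractions $i/j$ form a set of Hausdorff dimension $\sigma$.*

The next lemma is the main tool in finite dimensions. We write $u$ for the last row of $L$ and $L'$ for the matrix of the other rows, and we put $b=(b',b_d)$.

**Lemma 2.5.** *Fix $X\subseteq\mathbb R^n$ and $K\subseteq\mathbb R^d$. Let $L'$ range over a linear space of matrices, $u$ over $\mathbb R^n$ and $b$ over $\mathbb R^d$, with $N$ parameters in total. Let $\Sigma$ be the set of $(L,b)$ for which (2.2) is consistent and has a multiplier with $\eta_d\ne0$.*

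(i) *The set of triples $(L,b,w)$ with $(L,b)\in\Sigma$ and $w\in\Gamma$ is covered by countably many locally Lipschitz images of $\mathbb R^{N-1}$.*

(ii) *For $0<a\le1/2$, the system has a unique solution and is $\gamma$-regular for $\mathcal H^{N-2+2a}$-almost every $(L,b)\in\Sigma$.*

*Proof.* **Step 1: reduction to compact sets.** The two signs of $\eta_d$ are interchanged by reflecting the last coordinate of $\mathbb R^d$. So it suffices to treat multipliers of the form $(\xi^*,1)$.

Given such a multiplier and a solution $w^*$, choose an integer $R$ larger than $\|w^*\|$, $\|Lw^*-b\|$ and $\|\xi^*\|$. Intersecting $X$ and $K$ with $R\mathbb B$ preserves this solution and this multiplier. Near $w^*$ it changes neither $X$ nor the function $w\mapsto d_K(Lw-b)$.

Suppose that the truncated system satisfies

$$\|w-w^*\|\le\beta\,d_K(Lw-b)^\gamma\quad(w\in X).\tag{2.4}$$

Then the original system satisfies (2.4) near $w^*$. Apply it to $w^*+\lambda(w-w^*)$ with a small fixed $\lambda>0$ and use the convexity of $d_K$. This extends the bound to every bounded subset of $X$.

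There are countably many values of $R$. We may therefore fix $R$, assume that $X$ and $K$ are compact, and consider only multipliers with $\|\xi^*\|\le R$.

**Step 2: a saddle problem.** For $p=(L',u,b')\in\mathbb R^{N-1}$ and $(w,\xi)\in X\times R\mathbb B$, define

$$\ell_p(w,\xi)=\langle u,w\rangle+\langle\xi,L'w-b'\rangle+h(\xi),\qquad h(\xi)=\max_{\kappa\in K}\langle-(\xi,1),\kappa\rangle.$$

We maximize in $w$ and minimize in $\xi$. By the minimax theorem, the set $Z(p)$ of saddle points is nonempty, compact and convex. The saddle value $\psi(p)$ is Lipschitz in $p$, because $(w,\xi)$ is bounded. Moreover,

$$\ell_p(w,\xi)-b_d=\max_{\kappa\in K}\langle(\xi,1),Lw-b-\kappa\rangle.\tag{2.5}$$

If $w^*$ is a solution and $(\xi^*,1)$ is a multiplier, then (2.5) gives $\ell_p(w,\xi^*)\le b_d\le\ell_p(w^*,\xi)$ for all $(w,\xi)$. Hence

$$(w^*,\xi^*)\in Z(p),\qquad b_d=\psi(p).\tag{2.6}$$

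**Step 3: a Lipschitz parametrization.** Let $F(w,\xi)=h(\xi)$ on $X\times R\mathbb B$ and $F=+\infty$ elsewhere. A point $(w,\xi)$ belongs to $Z(p)$ exactly when $(u+L'^*\xi,\ b'-L'w)\in\partial F(w,\xi)$. Equivalently, $(w,\xi)=\operatorname{prox}_F\zeta$, where

$$\zeta=(w+u+L'^*\xi,\ \xi+b'-L'w).\tag{2.7}$$

Define $\Phi:\mathbb R^{N-1}\to\mathbb R^{N-1}$ by

$$\Phi(L',\zeta)=(L',\ \zeta_1-w-L'^*\xi,\ \zeta_2-\xi+L'w),\qquad(w,\xi)=\operatorname{prox}_F\zeta.$$

The map $\operatorname{prox}_F$ is nonexpansive and has bounded range, so $\Phi$ is locally Lipschitz and proper. By (2.7), the fibre $\Phi^{-1}(p)$ is an affine image of $Z(p)$. It is therefore nonempty and convex.

By (2.6), each triple $(L,b,w^*)$ is obtained from some $(L',\zeta)$ through the locally Lipschitz maps $\Phi$, $\psi\circ\Phi$ and $\operatorname{prox}_F$. This proves (i).

**Step 4: a volume estimate.** Let $\nu$ be the image of Lebesgue measure under $\Phi$. It is locally finite because $\Phi$ is proper. Fix $p$ and $0<\varepsilon\le1$, and put $Y=\Phi^{-1}(p+\varepsilon\mathbb B)$.

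The compact set $Y$ is connected. Otherwise it would split into two nonempty compact parts, each a union of fibres, and their images would disconnect the ball.

Choose two points of $Y$ at distance $\operatorname{diam}Y$. Every hyperplane that cuts the segment between them orthogonally meets $Y$. It therefore meets $Y+\varepsilon\mathbb B$ in a set containing an $(N-2)$-dimensional ball of radius $\varepsilon$. On the other hand, $\Phi$ maps $Y+\varepsilon\mathbb B$ into $p+c_p\varepsilon\mathbb B$, with $c_p$ independent of $\varepsilon\le 1$. Fubini's theorem gives

$$c_N\,\varepsilon^{N-2}\operatorname{diam}Y\le\nu(p+c_p\varepsilon\mathbb B),\qquad c_N>0.$$

By Lemma 2.4(i), $\operatorname{diam}Y=O(\varepsilon^{2a})$ for all $p$ outside an $\mathcal H^{N-2+2a}$-null set. The graph of the Lipschitz function $\psi$ over this null set is also null, and we discard it.

For the remaining systems, (2.6) and the nonexpansiveness of $\operatorname{prox}_F$ give $\Lambda>0$ such that

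$$\|w-w^*\|\le\Lambda\|\tilde p-p\|^{2a}\quad\text{whenever }(w,\xi)\in Z(\tilde p).\tag{2.8}$$

Since $X$ is bounded, $\Lambda$ can be chosen so that this holds for all $\tilde p$.

**Step 5: the error bound.** Put $\phi(w)=\min_{\|\xi\|\le R}\ell_p(w,\xi)$, so that $\max_X\phi=b_d$. Take $w\in X$ with $\varrho=\|w-w^*\|>0$, and let $e=(w-w^*)/\varrho$.

Replace $u$ by $u+\varepsilon e$, and let $w_\varepsilon$ be the first component of a saddle point for the new data. Then $w_\varepsilon$ maximizes $\phi+\varepsilon\langle e,\cdot\rangle$ on $X$. By (2.8),

$$\phi(w)+\varepsilon\varrho\le\phi(w_\varepsilon)+\varepsilon\langle e,w_\varepsilon-w^*\rangle\le b_d+\Lambda\varepsilon^{1+2a}.$$

Choose $\varepsilon$ with $\Lambda\varepsilon^{2a}=\varrho/2$. Using (2.5), we obtain

$$\frac\varrho2\Big(\frac\varrho{2\Lambda}\Big)^{1/(2a)}\le b_d-\phi(w)\le\sqrt{1+R^2}\,d_K(Lw-b).$$

By (2.1), this is (2.4), and (2.4) also implies uniqueness. ∎

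We turn to the tools for infinite-dimensional spaces.

**Definition 2.6.** The *Kolmogorov width* $\delta_n(S)$ is the infimum of $\sup_{w\in S}d_V(w)$ over subspaces $V$ of dimension at most $n$.

A subset of a Banach space is *prevalent* [21] if it contains a Borel set $\mathcal U$ for which there is a random vector $v$, with compactly supported law, such that $y+v\in\mathcal U$ almost surely for every fixed $y$.

In finite dimensions, prevalent means of full Lebesgue measure. A standard example of polynomial widths is a bounded subset of the Sobolev space $W^{l,2}((0,1)^D)$, regarded in $L^2$. Its widths are $O(n^{-l/D})$.

**Lemma 2.7.** *Let $X\subseteq H$ be nonempty, compact and convex. Let $\Pi$ be the orthogonal projection onto an $n$-dimensional subspace $V$, and suppose that $\|\Pi w\|\le\delta$ on $X$. Fix $u\in H$ and $\lambda>0$, and let $v$ be uniformly distributed in $V\cap R\mathbb B$. With probability at least $1-n\lambda\delta/R$, every maximizer $w^+$ of $\langle u+v,\cdot\rangle$ on $X$ satisfies*

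$$\langle u+v,w^+-w\rangle\ge\frac\lambda2\|\Pi(w-w^+)\|^2\quad(w\in X).\tag{2.9}$$

*Proof.* We may assume that $\lambda\delta<R$. Let $E$ be the compact set of $v\in V\cap R\mathbb B$ for which some $w^+\in X$ satisfies (2.9). For $v\in E$, all maximizers have the same projection $z(v)=\Pi w^+$, so all of them satisfy (2.9).

Adding the inequalities for $v,v'\in E$ gives

$$\langle v-v',z(v)-z(v')\rangle\ge\lambda\|z(v)-z(v')\|^2.$$

Hence $v\mapsto v-\lambda z(v)$ is nonexpansive on $E$.

Now take $g\in V$ with $\|g\|\le R-\lambda\delta$, and let $w^+$ maximize $\langle u+g,w\rangle+\frac\lambda2\|\Pi w\|^2$ on $X$. Expanding the square shows that (2.9) holds with $v=g+\lambda\Pi w^+$. Thus $v\in E$ and $v-\lambda z(v)=g$.

A nonexpansive map does not increase volume. So $E$ has probability at least $(1-\lambda\delta/R)^n\ge1-n\lambda\delta/R$. ∎

**Lemma 2.8.** *Let $S$ be compact and convex with $\delta_n(S)=O(n^{-s})$, and let $0<\gamma\le1/2$ and $\gamma<s/(1+s)$. There is a symmetric random vector $v$ with compactly supported law that has the following property. For each nonempty closed convex $X\subseteq S$ and each $u\in H$, almost surely there are $w^+\in X$ and $c>0$ with*

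$$\langle u+v,w^+-w\rangle\ge c\|w-w^+\|^{1/\gamma}\quad(w\in X).\tag{2.10}$$

*Proof.* Summing nearly optimal subspaces of dimensions $1,2,4,\dots$ gives nested subspaces $W_j$ with

$$\dim W_j<2^{j+1},\qquad\sup_{w\in S}d_{W_j}(w)=O(2^{-js}).\tag{2.11}$$

Put $V_0=W_0$ and $V_j=W_j\ominus W_{j-1}$, and let $\Pi_j$ be the projection onto $V_j$. Then $\dim V_j\le2^j$. For $w\in S$ we have $w=\sum_j\Pi_jw$ and $\|\Pi_jw\|\le M2^{-js}$, with $M$ fixed.

Let $v=\sum_jv_j$, where the $v_j$ are independent and uniform in the balls of radius $1/(j+1)$ in $V_j$. The law of $v$ is symmetric and has compact support.

Fix $\varepsilon>0$. Conditionally on the other blocks, apply Lemma 2.7 to $v_j$ with

$$\lambda_j=\frac{\varepsilon\,2^{j(s-1)}}{2M(j+1)^3}.$$

The failure probabilities sum to at most $\sum_j\varepsilon/(2(j+1)^2)<\varepsilon$. Suppose that no failure occurs. Take a maximizer $w^+$ and put $g=\langle u+v,w^+-w\rangle$ for $w\in X$. Then

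$$\|w-w^+\|^2\le\sum_j\min\Big\{\frac{2g}{\lambda_j},(2M2^{-js})^2\Big\}\le g^{2\gamma}\sum_j\Big(\frac2{\lambda_j}\Big)^{2\gamma}(2M2^{-js})^{2-4\gamma}.$$

The $j$th term of the last series is a constant multiple of $(j+1)^{6\gamma}4^{j(\gamma(1+s)-s)}$, so the series converges. Since $\varepsilon$ is arbitrary, the lemma follows. ∎

It remains to specify the algorithm.

**Algorithm 2.9** ([2, 3]). Fix weights $\alpha_i>0$ and parameters $\rho_{1,k},\rho_{2,k}\in[\underline\rho,\overline\rho]\subset(0,1)$. Starting from $w_0\in H$, iterate (1.2) with

$$\sigma_k=\frac{\rho_{1,k}\sum_i\alpha_id_{S_i}^2(w_k)}{\|\sum_i\alpha_i(P_{S_i}w_k-w_k)\|^2},\qquad\tau_k=\frac{\rho_{2,k}\|Gw_k-b\|^2}{\|G^*(Gw_k-b)\|^2}.$$

For a consistent problem, a denominator vanishes only if its numerator does. The corresponding term of (1.2) is then omitted.

We say that the algorithm *has rate $O(k^{-a})$* if for every bounded set of initial points there is a constant $M$ with the following property. From each of these points, $w_k$ converges to some $w^*\in\Gamma$, and $\|w_k-w^*\|\le Mk^{-a}$ for all $k\ge1$.

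## 3 Main results

We begin with finite dimensions, where the sets need only be closed and convex.

**Theorem 3.1.** *Let $H_1=\mathbb R^{n_1}$, $H_2=\mathbb R^{n_2}$, $H_3=\mathbb R^m$ and $n=n_1+n_2$, and let $0<a\le1/2$.*

(i) *Fix the sets and let $(A,B,b)$ vary in $\mathbb R^N$, where $N=m(n+1)$. The consistent data for which the merged problem is not $\gamma$-regular form an $\mathcal H^{N-2+2a}$-null set.*

(ii) *Fix nonempty closed convex sets $\bar C_i,\bar Q_i$ in Euclidean spaces, and put*

$$C_i=\{x:U_ix-c_i\in\bar C_i\},\qquad Q_i=\{y:V_iy-e_i\in\bar Q_i\}.$$

*Let $A,B,b$ and all the matrices $U_i,V_i$ and vectors $c_i,e_i$ vary, with $N$ parameters in total. The consistent data for which (1.1) is not $\gamma$-regular form an $\mathcal H^{N-2+2a}$-null set.*

(iii) *If $m<n$, statement (ii) also holds when $b=0$ is fixed and $N$ counts the remaining parameters.*

*In each case, the consistent data that have no Hölder exponent form a set of Hausdorff dimension at most $N-2$.*

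*Proof.* (i) Take $X=S$, $L=G$ and $K=\{0\}$. Lemma 2.3 covers the systems that are not critical. A multiplier has a nonzero coordinate, so Lemma 2.5, applied with each of the $m$ rows in the last position, covers the others.

(ii) Stack the $U_i,V_i,c_i,e_i$ into $U,V,c,e$, and put $\bar C=\prod_i\bar C_i$ and $\bar Q=\prod_i\bar Q_i$. The problem becomes

$$\begin{pmatrix}U&0\\0&V\\A&-B\end{pmatrix}\begin{pmatrix}x\\y\end{pmatrix}-\begin{pmatrix}c\\e\\b\end{pmatrix}\in\bar C\times\bar Q\times\{0\},\tag{3.1}$$

which is a system (2.2) with $X=\mathbb R^n$. We have $d_{\bar C_i}(U_ix-c_i)\le\|U_i\|d_{C_i}(x)$, and similarly for $y$. So the residual of (3.1) is at most a constant times $r(w)$, and it suffices to prove that (3.1) is $\gamma$-regular.

By Lemma 2.3, we may assume that there is a multiplier $(\eta_1,\eta_2,\eta_3)$.

*Case 1: $\eta_3\ne0$.* The last $m$ rows of the matrix are unrestricted, so Lemma 2.5(ii) applies to each of them.

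*Case 2: $\eta_3=0$.* By symmetry, assume that $\eta_1\ne0$. Fix the $y$-part of a solution in the multiplier inequality. This shows that $\eta_1$ is a multiplier of

$$Ux-c\in\bar C.\tag{3.2}$$

All rows of $U$ are unrestricted. By Lemmas 2.5(ii) and 2.4(ii), outside an $\mathcal H^{N-2+2a}$-null set of the full data, (3.2) is $\gamma$-regular and has a unique solution $x^*$. Then $\Gamma=\{x^*\}\times\Gamma'$, where $\Gamma'$ is the solution set of

$$\begin{pmatrix}V\\-B\end{pmatrix}y-\begin{pmatrix}e\\\tilde b\end{pmatrix}\in\bar Q\times\{0\},\qquad\tilde b=b-Ax^*.\tag{3.3}$$

If (3.3) is not critical, Lemma 2.3 gives $d_{\Gamma'}(y)=O(r(w)+\|x-x^*\|)$ on bounded sets. Since $\|x-x^*\|=O(r(w)^\gamma)$, problem (1.1) is $\gamma$-regular.

It remains to measure the data for which (3.3) is also critical. Let $N_1$ be the number of parameters $(U,c)$, and $N_2$ the number of parameters $(V,B,e,\tilde b)$. Then $N=N_1+N_2+mn_1$.

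By Lemma 2.5(i), the possible triples $(U,c,x^*)$ lie in countably many locally Lipschitz images of $\mathbb R^{N_1-1}$. The possible quadruples $(V,B,e,\tilde b)$ lie in countably many such images of $\mathbb R^{N_2-1}$. Together with $A$, they determine the data through $b=\tilde b+Ax^*$. These data therefore lie in countably many locally Lipschitz images of $\mathbb R^{N-2}$, and so form an $\mathcal H^{N-2+2a}$-null set.

(iii) The matrices $G$ of rank less than $m$ have codimension $n-m+1\ge2$ and can be discarded. For the others, put $(x_b,y_b)=G^*(GG^*)^{-1}b$. The substitution

$$(c,e)\mapsto(c+Ux_b,\ e+Vy_b),$$

with the other parameters unchanged, is a diffeomorphism of this part of the data space of (ii). It turns a problem with right-hand side $0$ into a translate of that problem with right-hand side $b$.

Let $E$ be the remaining exceptional set for $b=0$. By (ii), $E\times\mathbb R^m$ is $\mathcal H^{N+m-2+2a}$-null. Lemma 2.4(ii) gives the assertion.

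The last statement follows by letting $a\to0$. ∎

If $S$ is compact with nonempty interior and $m\le n$, the critical data in (i) have positive $\mathcal H^{N-1}$-measure, because their projection along $b_m$ contains an open set. The case $a=1/2$ says that almost all of them have exponent $1/2$.

In infinite dimensions we reach critical problems by moving $b$ along a line. For compact $S$, the consistent problems on a line form a compact interval, possibly empty, whose endpoints are critical.

**Theorem 3.2.** *Let $S$ be a nonempty compact convex subset of $H$ with $\delta_n(S)=O(n^{-s})$, where $s>0$.*

(i) *Let $H_3=\mathbb R^m$, let $e\in H_3$ be a unit vector, and suppose that*

$$0<\gamma\le\frac12,\qquad\gamma<\frac s{1+s}.$$

*For a prevalent set of pairs $(G,b)$, every consistent merged problem with right-hand side $b+\lambda e$, $\lambda\in\mathbb R$, is $\gamma$-regular, with constants independent of $\lambda$.*

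(ii) *Let $H_3$ be infinite-dimensional and $0<\gamma<1$. For a prevalent set of bounded operators $G$, the merged problem is $\gamma$-regular for every $b\in G(S)$.*

*Proof.* (i) Take $e$ as the last basis vector. Write $Gw=(G'w,\langle u,w\rangle)$ and $b=(b',b_m)$, and put $X=\{w\in S:G'w=b'\}$. When $m=1$, we have $X=S$ and the conditions on $b'$ below are omitted.

Let $\mathcal U$ be the set of $(G,b)$ satisfying one of the following conditions:

* $b'\notin G'(S)$;
* $b'\in\operatorname{int}G'(S)$, and there are $w^\pm\in X$ and $c>0$ with

$$\pm\langle u,w^\pm-w\rangle\ge c\|w-w^\pm\|^{1/\gamma}\quad(w\in X).\tag{3.4}$$

The two conditions on $(G',b')$ define open sets. On the second of them, $X$ depends continuously on $(G',b')$ in the Hausdorff metric, by compactness and Lemma 2.3. So for fixed $c$, condition (3.4) is relatively closed there. Hence $\mathcal U$ is Borel.

Start from any $(G,b)$. Add to $b'$ a uniform vector from the unit ball, and add to $u$ an independent copy of the vector $v$ in Lemma 2.8. The boundary of the convex set $G'(S)$ is Lebesgue null, so the new $b'$ almost surely avoids it. Conditionally on $b'$, Lemma 2.8 and the symmetry of $v$ give (3.4) almost surely whenever $X\ne\emptyset$. Thus $\mathcal U$ is prevalent.

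Now let $(G,b)\in\mathcal U$, and suppose that the problem with right-hand side $b+\lambda e$ is consistent. Take $w\in S$ and put $\varrho=\|Gw-b-\lambda e\|$. Lemma 2.3 provides $w'\in X$ with $\|w-w'\|=O(\varrho)$. Consequently

$$\delta:=|\langle u,w'\rangle-b_m-\lambda|=O(\varrho),$$

and neither implied constant depends on $\lambda$.

Suppose that $\langle u,w'\rangle<b_m+\lambda$. Consistency gives $g:=\langle u,w^+-w'\rangle\ge\delta$. The point $w'+(\delta/g)(w^+-w')$ is a solution. By (3.4), its distance from $w'$ is at most

$$\frac\delta g\Big(\frac gc\Big)^\gamma\le\Big(\frac\delta c\Big)^\gamma.$$

The opposite inequality is treated with $w^-$, and $w'$ is itself a solution if $\delta=0$. Since $\varrho$ is bounded, we obtain $d_\Gamma(w)=O(\varrho^\gamma)$ uniformly in $\lambda$. Now apply (2.3).

(ii) Take the subspaces $W_j$ in (2.11). For each $j$, fix $4^j$ linear isometries $W_j\to H_3$ with mutually orthogonal ranges. Let $J_j$ be a uniformly random one, chosen independently for different $j$. For a fixed operator $G_0$, put

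$$G=G_0+\sum_j(j+1)^{-2}J_jP_{W_j}.$$

The perturbation has compactly supported law. Let $T_j$ be $G$ without its $j$th summand, restricted to $W_j$. It is independent of $J_j$ and has norm at most $\|G_0\|+2$. Orthogonality of the ranges gives, in the Hilbert–Schmidt norm,

$$\mathbb E\|J_j^*T_j\|_{\rm HS}^2\le4^{-j}2^{j+1}(\|G_0\|+2)^2.$$

By Markov's inequality and the Borel–Cantelli lemma, almost surely $\|J_j^*T_j\|\le\frac12(j+1)^{-2}$ for all large $j$. For these $j$ and $z\in W_j$,

$$\|Gz\|\ge\|J_j^*Gz\|\ge\tfrac12(j+1)^{-2}\|z\|.$$

Together with (2.11), this yields

$$\|w-w'\|\le M(j+1)^2\big(\|Gw-Gw'\|+2^{-js}\big)\quad(w,w'\in S)$$

for all large $j$. Letting $j\to\infty$ shows that $G$ is injective on $S$. When $\|Gw-Gw'\|$ is small and positive, choose $2^{-js}$ comparable to it. It follows that $\|w-w'\|\le\beta\|Gw-Gw'\|^\gamma$ on $S$ for some $\beta$. For fixed $\beta$ this is a closed condition on $G$, so the operators satisfying it for some $\beta$ form a prevalent set. Finally, take $w'\in\Gamma$ and use (2.3). ∎

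The next theorem connects regularity with the algorithm. Its first part is the argument of [3], written for the joint exponent and with uniform constants. Its second part is the converse.

**Theorem 3.3.** *Let (1.1) be consistent, let $a>0$, and fix admissible parameters in Algorithm 2.9.*

(i) *If the problem is $\gamma$-regular, then the algorithm has rate $O(k^{-a})$.*

(ii) *If $t=1$, the range of $G$ is closed, and the algorithm has rate $O(k^{-a})$, then the problem is $\gamma$-regular.*

*Proof.* (i) For $z\in\Gamma$, inequality (3.4) of [3] states that

$$\|w_{k+1}-z\|^2\le\|w_k-z\|^2-2(1-\rho_{1,k})\sigma_k\sum_i\alpha_id_{S_i}^2(w_k)-2(1-\rho_{2,k})\tau_k\|Gw_k-b\|^2.$$

In particular, iterates started in a bounded set stay in a bounded set. Whenever the steps are defined, $\sigma_k\ge\underline\rho/\sum_i\alpha_i$ and $\tau_k\ge\underline\rho/\|G\|^2$.

Put $D_k=d_\Gamma(w_k)$. Regularity gives $D_{k+1}^2\le D_k^2(1-cD_k^{1/a})$ with a uniform $c>0$. As long as $D_{k+1}>0$, Bernoulli's inequality yields

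$$D_{k+1}^{-1/a}\ge D_k^{-1/a}+\frac c{2a}.$$

Hence $D_k\le(ck/(2a))^{-a}$. Fejér monotonicity gives $\|w_l-w_k\|\le2D_k$ for $l\ge k$, which proves (i).

(ii) By (2.3), it suffices to consider points $v$ in a bounded subset of $S$. Start the algorithm at $w_0=v$. Put $\delta=\|Gv-b\|$ and $g_k=Gw_k-b$. The point $w_{k+1}$ is the midpoint of

$$w'=w_k+2\rho_{1,k}(P_Sw_k-w_k),\qquad w''=w_k-2\tau_kG^*g_k.$$

Since $v\in S$, we have $\|w'-v\|\le\|w_k-v\|$. Moreover,

$$\|w''-v\|^2\le\|w_k-v\|^2+4\tau_k\big(\delta\|g_k\|-(1-\overline\rho)\|g_k\|^2\big)\le\|w_k-v\|^2+\frac{\tau_k\delta^2}{1-\overline\rho}.$$

The vector $g_k$ lies in the closed range of $G$, on which $G^*$ is bounded below. So $\tau_k$ is bounded by a constant depending only on $G$. It follows that $\|w_k-v\|\le c\sqrt k\,\delta$, and therefore

$$d_\Gamma(v)\le c\sqrt k\,\delta+Mk^{-a}\quad(k\ge1).$$

For $0<\delta\le1$, the choice $k=\lceil\delta^{-2/(1+2a)}\rceil$ gives $d_\Gamma(v)\le(\sqrt2c+M)\delta^\gamma$. The cases $\delta=0$ and $\delta>1$ are immediate. ∎

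**Corollary 3.4.** *Let $0<a\le1/2$.*

(i) *In the settings of Theorem 3.1(ii) and (iii), and of Theorem 3.1(i) when $t=1$, Algorithm 2.9 has rate $O(k^{-a})$ on all consistent problems outside an $\mathcal H^{N-2+2a}$-null set. For every direction in the data space, almost every line with that direction has the property that all its consistent problems have rate $O(k^{-1/2})$.*

(ii) *Let $t=1$ and $a<s/2$. For the prevalent set of data in Theorem 3.2(i), the algorithm has rate $O(k^{-a})$ on all consistent problems of the line, with a constant independent of $\lambda$.*

*Proof.* Combine Theorems 3.1 and 3.2 with Theorem 3.3(i) and the uniform constants in its proof. For the statement about lines in (i), note that the projection of an $\mathcal H^{N-1}$-null set onto a hyperplane is Lebesgue null. ∎

For $t>1$ in infinite dimensions, Theorem 3.2 supplies the exponent $q$ of [3]. The hypothesis on $\{S_i\}$ must then still be assumed.

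## 4 Examples

The following examples show that the bounds are best possible. They have $t=1$ and finite-dimensional $H_3$. By Theorem 3.3(ii), each failure of $\gamma$-regularity is therefore also a failure of the rate $O(k^{-a})$.

**Example 4.1 (the dimension $N-2+2a$ is attained).** Let $n_1\ge2$ and $1\le m<n$. Put $l_j=(j\log(j+1))^{-2}$ and

$$D=\Big\{\sum_{j\ge1}\sum_{i=1}^j\lambda_{ij}\,l_j\,(1,-i/j):0\le\lambda_{ij}\le1\Big\}\subset\mathbb R^2.$$

This set is convex, and it is compact because $\sum_jjl_j<\infty$. Take $C=D\times[-1,1]^{n_1-2}$ and $Q=[-1,1]^{n_2}$.

*For this one pair of sets, the exceptional set in Theorem 3.1(i) has dimension exactly $N-2+2a$ for every $0<a\le1/2$. The consistent data with no Hölder exponent have dimension exactly $N-2$.*

To prove this, write $w=(z,z',z'')\in\mathbb R^2\times\mathbb R^{m-1}\times\mathbb R^{n-m-1}$. As before, $u$ is the last row of $G$ and $G'$ consists of the other rows. Restrict $(G',b')$ to a small neighbourhood of $([0,I,0],0)$. For each $z\in D$ and each $z''$ in its cube, the equation $G'w=b'$ then determines a unique $z'$, and this $z'$ lies in its cube.

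Every $u$ has a unique representation $u=G'^*\xi+(\hat u,0,\hat u'')$, and this is a smooth change of parameters. On the slice $X=\{w\in S:G'w=b'\}$,

$$\langle u,w\rangle=\langle\xi,b'\rangle+\langle\hat u,z\rangle+\langle\hat u'',z''\rangle.$$

Take $\hat u=\mu(\vartheta,1)$ with $\mu>0$ and $\vartheta\in(0,1)$ irrational, and put $b_m=\max_X\langle u,\cdot\rangle$. All solutions have the same component $z$. It is obtained by setting $\lambda_{ij}=1$ for $i/j<\vartheta$ and $\lambda_{ij}=0$ otherwise.

Switch one coefficient $\lambda_{ij}$ and adjust $z'$. This produces $w\in X$ with

$$d_\Gamma(w)\ge l_j,\qquad\|Gw-b\|=\mu\,l_j\,|\vartheta-i/j|.$$

So $\gamma$-regularity forces $|\vartheta-i/j|\ge c\,l_j^{1/(2a)}$ for all $1\le i\le j$. This fails for the numbers in Lemma 2.4(iii) whenever $\sigma<2a$. For a Liouville number it fails for every $a$.

The other parameters $(G',b',\xi,\hat u'',\mu)$ range over an open subset of $\mathbb R^{N-2}$, and forgetting $b_m$ does not increase dimension. Lemma 2.4(ii) now gives the lower bounds, and Theorem 3.1 gives the upper bounds.

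With $\bar C_1=C$ and $\bar Q_1=Q$, the bound in Theorem 3.1(ii) is attained too. Indeed, for invertible $U_1,V_1$, an affine change of variables reduces that problem to the present one.

If $D$ is replaced by the unit disc, a boundary point at distance $\varrho$ from the maximizer gives the residual $\|\hat u\|\varrho^2/2$. So every exponent $\gamma>1/2$ fails on a set of positive $\mathcal H^{N-1}$-measure. The restriction $\gamma\le1/2$ is thus necessary in Theorems 3.1 and 3.2(i).

**Example 4.2 (the restriction $\gamma<s/(1+s)$ is necessary).** *For each $s>0$ there is a compact convex set $S=C\times Q$ with $\delta_n(S)=O(n^{-s})$ for which the conclusion of Theorem 3.2(i), with $m=1$, fails for every $\gamma\ge s/(1+s)$. There is also a compact convex set for which it fails for every $\gamma>0$.*

We first prove a finite-dimensional estimate. Let $Z$ be a maximal subset of the unit sphere of $\mathbb R^n$ with mutual distances at least $1$. Maximality gives $\max_{z\in Z}\langle u,z\rangle\ge\|u\|/2$. Let $g(u)$ be the difference between the largest and the second largest of the numbers $\langle u,z\rangle$, $z\in Z$.

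Suppose that $u$ is uniform in $y+\mathbb B$, where $\|y\|\le1/8$, and let $0<h\le1/8$. We claim that

$$\mathbb P\{g(u)>2h\}\le e^{-nh/4}.\tag{4.1}$$

On the set $\{g>2h\}$, let $z(u)$ be the maximizer and put $\Theta u=u-hz(u)$. Then $z(u)$ is also the unique maximizer for $\Theta u$. So $\Theta$ is an injective piecewise translation, and it preserves volume.

For $\varrho=\|u-y\|\le1$ we have $\langle u-y,z(u)\rangle\ge\varrho/2-3/16$. Hence

$$\|\Theta u-y\|^2\le\varrho^2-h\varrho+\tfrac38h+h^2\le1-\tfrac h2.$$

The last inequality follows by convexity from the cases $\varrho=0$ and $\varrho=1$. Comparing volumes bounds the probability by $(1-h/2)^{n/2}$, which proves (4.1).

Now choose such a set $Z_j$ in $\mathbb R^{2^j}$, with gap function $g_j$, and put

$$H_1=\bigoplus_{j\ge1}\mathbb R^{2^j},\qquad C=\prod_{j\ge1}l_j\operatorname{conv}Z_j,\qquad l_j=2^{-js},\qquad Q=[-1,1].$$

The set $S=C\times Q$ is compact and convex. Truncation to the first blocks shows that $\delta_n(S)=O(n^{-s})$.

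Consider any random perturbation of $(G,b)$, and let $u=(u_j)\in H_1$ represent its $A$-component. Since $\|u_j\|\to0$ almost surely, we can choose $j_1<j_2<\cdots$ with

$$2^{j_i}\ge8i,\qquad\mathbb P\{\|u_{j_i}\|>2^{-i-3}\}\le2^{-i}.$$

Let $v\in H_1$ be independent of this perturbation. Its block $j_i$ is uniform in the ball of radius $2^{-i}$, and its other blocks vanish. Apply (4.1), rescaled by $2^{-i}$, with $h=i2^{-j_i}$. Ties have probability zero, so the Borel–Cantelli lemma gives, almost surely,

$$0<g_{j_i}(u_{j_i}+v_{j_i})\le2^{1-i}\,i\,2^{-j_i}\quad\text{for all large }i.\tag{4.2}$$

By Fubini's theorem, there is a fixed $v$ such that (4.2) holds for almost every $u$.

Take $A=\langle u+v,\cdot\rangle$, any $B$, and the right-hand side $b=\max_SG$. For $j=j_i$ with $i$ large, block $j$ of every solution is $l_j$ times the best point of $Z_j$. Replace it by $l_j$ times the second best point. This gives $w\in S$ with

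$$d_\Gamma(w)\ge l_j,\qquad|Gw-b|=o(l_j2^{-j})=o\big(l_j^{1+1/s}\big).$$

Thus no exponent $\gamma\ge s/(1+s)$ is valid. Every random perturbation therefore fails almost surely from some base point, so the good data are not prevalent.

With $l_j=1/j$, the set is still compact, and the residual $o(l_j2^{-j})$ excludes every positive exponent. Compactness alone is therefore not sufficient.

**Example 4.3 (the position of the sets must vary).** In Theorem 3.1(i), the right-hand side cannot be fixed at $0$. Let $m=1$, $b=0$, $Q=\{0\}$ and

$$C=\{x\in\mathbb R^2:|x_1-1|\le\tfrac12,\ e^{-1/|x_1-1|}\le x_2\le1\},$$

where the exponential is $0$ at $x_1=1$. For $A=(0,A_2)$ with $A_2\ne0$ and any $B$, the only solution has $x=(1,0)$, and the contact there is infinitely flat. So the data $(A,B)$ with no Hölder exponent contain a set of codimension one.
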